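\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,paralist}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Conditions for the Optimality of the\\ Non-Uniform Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-uniform Physarum dynamics
\[ \dot x_e = a_e(x,t)\,(\abs{q_e}-x_e), \]
each capacity $x_e$ follows a minimum energy solution $q$ of $Af=b$ at its own speed $a_e(x,t)\in[\epsilon,C]$. Karrenbauer, Kolev, and Mehlhorn proved that the dynamics solves the weighted basis pursuit problem if the reactivities $a_e$ are independent of the state and monotone in time, and the basic solutions have distinct costs. They asked whether the two assumptions on the reactivities are needed.

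We answer this question. For every instance, the trajectory has finite length and hence converges. The limit is optimal, also for reactivities with Lipschitz dependence on the state, as soon as
\[ \liminf_{t\to\infty} a_e(x,\mu t)/a_e(x,t)\ge \mu^{-1}\qquad\text{for all }\mu>1 . \]
The exponent is best possible: for every $\gamma>1$, the dynamics can miss the shortest path in a graph with seven edges although $\abs{\dot a_e}\le\gamma a_e/(1+t)$ and all reactivities are arbitrarily close to one. Behind both results is a necessary and sufficient condition for a set of reactivities, used on an optimal solution, to guarantee optimality. If no condition on the time dependence is imposed, the limit costs at most $C/\epsilon$ times the optimum, and this factor is tight.
\end{abstract}

\section{Introduction}

The \emph{Physarum dynamics} is a system of differential equations that describes how the slime mold Physarum polycephalum adapts its network of tubes~\cite{TKN07}. A tube widens when it carries more flow than its capacity and narrows when it carries less. This local rule solves global optimization problems. The present paper determines how far that ability survives when the speed of adaptation differs between tubes and changes over time. Section~\ref{background} describes the origin of the model and earlier work.

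Let $A\in\R^{n\times m}$ have rank $n$, let $b\in\R^n\setminus\{0\}$, and let $c\in\R^m_{>0}$. The \emph{weighted basis pursuit problem} is
\begin{equation}\label{BP}
 \text{minimize } c^T\abs{f}\ \text{ subject to } Af=b ,
\end{equation}
with absolute values taken entrywise. We write $\opt$ for its value and call the columns of $A$ edges. The shortest path problem is the case in which $A$ is the incidence matrix of a connected graph with the row of the source deleted, and $b$ is the unit vector of the sink.

For capacities $x>0$, let $q$ be the solution of $Af=b$ of least energy $\sum_e(c_e/x_e)f_e^2$. The \emph{non-uniform Physarum dynamics} is
\begin{equation}\label{NU}
 \dot x_e=a_e(x,t)\,(\abs{q_e}-x_e),\qquad x(0)>0,
\end{equation}
and $a_e$ is the \emph{reactivity} of $e$. To our knowledge, the following is the strongest known result for reactivities that vary with time.

\begin{theorem}[Karrenbauer, Kolev, and Mehlhorn~\cite{KKM20}]\label{old}
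Let $A$, $b$, $c$ be integral, let the basic solutions of $Af=b$ have distinct costs, and let the reactivities be Lipschitz functions with values in $[\epsilon,C]$, where $\epsilon>0$. Then $x(t)$ converges to a fixed point. If the reactivities are moreover independent of $x$ and nondecreasing\footnote{The proof and the list of open problems in the arXiv version of~\cite{KKM20} use $\dot a_e\ge0$, while Theorem~2(e) there is stated with $\dot a_e\le 0$. Our Theorem~\ref{main} covers both.} in $t$, the limit is optimal.
\end{theorem}

The first open problem in~\cite{KKM20} is whether the two assumptions in the last sentence are necessary. We call reactivities $a_e:\R^m_{\ge0}\times[0,\infty)\to[\epsilon,C]$, with $\epsilon>0$, \emph{admissible} if they are measurable in $t$ and Lipschitz in $x$ with a constant independent of $t$. Solutions of~\eqref{NU} are locally absolutely continuous and satisfy the equation almost everywhere. Our main theorem makes no assumption about ties between costs.

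\begin{theorem}\label{main}
Let the reactivities be admissible and let $x(0)>0$.
\begin{compactenum}[(a)]
\item There is a unique solution $x(t)>0$ of~\eqref{NU} on $[0,\infty)$, and it is a curve of finite length. The vector $q(t)$ converges to a solution $\bar f$ of $Af=b$, and $x(t)$ converges to the fixed point $\bar x=\abs{\bar f}$.
\item The limit $\bar f$ is optimal if there is an optimal solution $f^*$ such that
\begin{equation}\label{slow}
 \liminf_{t\to\infty}\frac{a_e(x,\mu t)}{a_e(x,t)}\ge\frac1\mu
 \qquad\text{for all } e\in\supp(f^*),\ x\ge0,\ \mu>1 .
\end{equation}
\item The limit $\bar f$ is also optimal if $b$ is not a linear combination of fewer than $n$ columns of $A$.
\item In every case, $c^T\bar x\le (C/\epsilon)\cdot\opt$.
\end{compactenum}
\end{theorem}

Condition~\eqref{slow} holds for all admissible reactivities that depend on the state only. It holds for those that converge as $t\to\infty$, in particular for monotone ones. It also holds whenever $t\,a_e(x,t)$ is eventually nondecreasing in $t$, which allows permanent oscillation, as in $a_e(t)=\exp(\sin(\varphi_e+\ln(1+t)))$. Nothing is required of the edges outside one optimal solution.

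Part (a) combines the Lyapunov function of~\cite{FDCP,FCP18,KKM20} with a uniform bound on the node potentials and with the method of {\L}ojasiewicz and Kurdyka~\cite{Kur98,AMA05}. Part (b) comes from an exact criterion, which we state next.

A \emph{schedule} is a measurable function of $t\ge 0$ with values in a compact subinterval of $(0,\infty)$. A set $\mathcal A$ of schedules is \emph{vulnerable} if there are $a_1,\dots,a_k\in\mathcal A$, with $k\ge1$ and repetitions allowed, and bounded Lipschitz functions $s_1,\dots,s_k:[0,\infty)\to\R$ such that
\begin{equation}\label{vuln}
 \sum_{i=1}^k s_i\equiv0\qquad\text{and}\qquad
 \limsup_{T\to\infty}\frac1T\int_0^T a_is_i\,dt<0\quad\text{for every } i .
\end{equation}
This forces $k\ge2$. A \emph{trap} is a shortest path instance, together with a schedule as the reactivity of each edge, that has two properties. First, the edge lengths are positive integers and all source--sink paths have distinct lengths, as Theorem~\ref{old} requires. Second, there is a source--sink path other than the shortest one such that $x(t)$ converges to its incidence vector for all $x(0)$ in a nonempty open set. The \emph{ratio} of the trap is the length of this path divided by $\opt$.

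\begin{theorem}\label{criterion}\mbox{}
\begin{compactenum}[(a)]
\item In the setting of Theorem~\ref{main}, let $f^*$ be optimal. If the set of schedules $t\mapsto a_e(x(t),t)$, $e\in\supp(f^*)$, is not vulnerable, then $\bar f$ is optimal.
\item Let $\mathcal A$ be vulnerable and $\eta>0$. There is a trap in which all edges of the shortest path have schedules from $\mathcal A$. Every other edge has either a schedule from $\mathcal A$ or a smooth Lipschitz schedule that stays within $\eta$ of $1$.
\end{compactenum}
\end{theorem}

Thus a set of schedules, used on the edges of an optimal solution, guarantees optimality regardless of the instance, the starting point, and the remaining edges if and only if it is not vulnerable. The construction behind part (b) shows that Theorem~\ref{main} is sharp.

\begin{theorem}\label{sharp}\mbox{}
\begin{compactenum}[(a)]
\item For all $\gamma>1$ and $\eta>0$, there is a trap with five nodes and seven edges whose schedules are smooth and satisfy $\abs{a_e-1}\le\eta$ and $\abs{\dot a_e}\le\gamma a_e/(1+t)$. In particular, $1/\mu$ cannot be replaced by $1/\mu^\gamma$ in~\eqref{slow}, even if the condition is imposed on all edges.
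\item For all $\kappa>\rho_0>1$, there is a trap of ratio larger than $\rho_0$ whose schedules are smooth, have period one, and take values in an interval $[\epsilon,C]$ with $C/\epsilon=\kappa$.
\item A set of schedules of period one is vulnerable if and only if two of its members are not proportional almost everywhere.
\end{compactenum}
\end{theorem}

This settles the question from~\cite{KKM20}. Independence of the state can be dropped. Monotonicity cannot simply be dropped, but it can be relaxed to $\dot a_e\ge-\gamma a_e/(1+t)$ precisely when $\gamma\le1$.

When this last inequality holds on all edges, the bounds $\epsilon$ and $C$ are unnecessary too, and there is an explicit rate.

\begin{theorem}\label{rate}
Let $\gamma\le1$, and let $a_e=a_e(t)>0$ be such that $(1+t)^\gamma a_e(t)$ is nondecreasing for every $e$. Let $f^*$ be optimal and $x^*=\abs{f^*}$. Then~\eqref{NU} has a unique solution on $[0,\infty)$, and at every time $T>0$,
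\[
 c^T\abs{q}-\opt+\sum_e\frac{c_e(\abs{q_e}-x_e)^2}{2x_e}\le
 \frac{1}{\int_0^T(1+t)^{-\gamma}dt}\sum_e\frac{c_e}{a_e(0)}\Big(x_e(0)-x_e^*+x_e^*\ln\frac{x_e^*}{x_e(0)}\Big),
\]
where $0\ln0=0$. In particular, $q(t)$ approaches the set of optimal solutions and $x(t)-\abs{q(t)}\to0$.
\end{theorem}

The proof uses a relative entropy, as do the analyses for constant reactivities in~\cite{Bon16,FKKM20,BFF22}. We add a time-dependent weight to it.

After the background in Section~\ref{background}, Section~\ref{proofs} proves Theorems~\ref{main} and~\ref{criterion}(a). Section~\ref{traps} constructs the traps, Section~\ref{rates} proves Theorem~\ref{rate}, and Section~\ref{open} lists questions that remain.

\section{Background}\label{background}

\subsection{Shortest Paths and Minimum Risk Paths}

A slime mold that covers a maze and is fed at two places contracts to a short connection between them~\cite{NYT00}. Tero, Kobayashi, and Nakagaki~\cite{TKN07} explained this by the uniform dynamics, which is~\eqref{NU} with $a_e\equiv1$. Here $q$ is the electrical flow for the resistances $c_e/x_e$. When part of the habitat is illuminated, the mold shortens the illuminated part of its route~\cite{NIU07}. The model proposed for that experiment becomes~\eqref{NU} with constant, edge-dependent reactivities after a change of variables~\cite{KKM20}. Reactivities that depend on state and time were introduced in~\cite{KKM20}, where they are also interpreted as noise.

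\subsection{Earlier Convergence Results}

The uniform dynamics solves the shortest path problem~\cite{BMV12} and, more generally, problem~\eqref{BP}~\cite{BBK19,FCP18}. In the uniform case, convergence to the set of optima is known without distinct costs~\cite{BBK19}. Two later papers are closest to Theorem~\ref{old}. Facca et al.~\cite{FKKM20} treat the directed dynamics $\dot x_e=a_e(q_e-x_e)$ with constant $a_e$. Bonifaci et al.~\cite{BFF22} study a multi-commodity version of the model $\dot x_e=x_e(g_e(\abs{q_e}/x_e)-1)$ from~\cite{Bon17}. Their optimality theorem concerns time-independent response functions $g_e$, and it assumes finitely many fixed points with distinct values of the Lyapunov function.

\subsection{What Changes When Reactivities Vary}

Suppose that the dynamics has nearly settled on a path, and that two thin edges in series form a shortcut for a part of it. The potential drop along the shortcut exceeds its length, so at every moment at least one of the two edges grows. With constant reactivities, a weighted sum of their log-capacities therefore grows linearly. This is the idea of the optimality proofs in~\cite{BBK19,KKM20}.

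Now let the potential of the middle node oscillate. If each edge is overloaded while its reactivity is low and underloaded while its reactivity is high, both can vanish. Condition~\eqref{vuln} describes this situation, with $s_i$ as the fluctuation of the potential drop on the $i$-th edge. A related effect is known in evolutionary game theory, where oscillating payoffs can keep a dominated strategy alive~\cite{HW96}. The main task in Section~\ref{traps} is to make the network itself generate prescribed fluctuations, in a stable way and with edges that vanish in the limit.

\section{The Proof of Theorem~\ref{main}}\label{proofs}

\subsection{Preliminaries}

For $x>0$, let $R=\mathrm{diag}(c_e/x_e)$, and let $A_e$ be column $e$ of $A$. The Lagrange conditions for the minimum energy solution give
\[ q=R^{-1}A^Tp,\qquad\text{where } p=(AR^{-1}A^T)^{-1}b \]
is the vector of \emph{potentials}. We put
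\[
 \lambda_e=\frac{\abs{A_e^Tp}}{c_e}=\frac{\abs{q_e}}{x_e},\quad
 E=b^Tp=\sum_ec_ex_e\lambda_e^2,\quad
 L=\frac{E+c^Tx}2,\quad
 G=\sum_ec_ex_e(\lambda_e-1)^2 .
\]
Along a trajectory, $a_e$ stands for $a_e(x(t),t)$. The dynamics then reads
\begin{equation}\label{log}
 \frac{d}{dt}\ln x_e=a_e(\lambda_e-1).
\end{equation}
Expanding the square in $G$ gives
\begin{equation}\label{gap}
 L=c^T\abs q+G/2 .
\end{equation}
If $f^*$ is optimal and $x^*=\abs{f^*}$, then $Af^*=b$ gives
\begin{equation}\label{dual}
 E=\sum_ef_e^*A_e^Tp\le\sum_ec_ex_e^*\lambda_e .
\end{equation}
We use two published results. Norms are Euclidean.
\begin{compactenum}[(F1)]
\item \cite{Ste89,Tod90} If $A$ has full row rank, then $\norm{(AWA^T)^{-1}AW}$ is bounded as $W$ ranges over all diagonal matrices with positive diagonal.
\item \cite[Theorem~1]{Kur98} Let $U\subset\R^m$ be open, bounded, and semialgebraic, and let $F:U\to(0,\infty)$ be continuously differentiable and semialgebraic. There are $F_0>0$ and an increasing $C^1$ function $\Psi:(0,F_0)\to(0,\infty)$ such that $\Psi'(F(y))\norm{\nabla F(y)}\ge1$ for all $y\in U$ with $F(y)<F_0$.
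\end{compactenum}
In (F2), the function $F$ need not extend to the boundary of $U$.

\subsection{The Lyapunov Function and Existence}\label{existence}

Differentiating the inverse matrix gives $\partial E/\partial x_e=-(A_e^Tp)^2/c_e$. Hence $\partial L/\partial x_e=c_e(1-\lambda_e^2)/2$ and, as observed in~\cite{KKM20},
\begin{equation}\label{descent}
 \frac{d}{dt}L=-\frac12\sum_ea_ec_ex_e(\lambda_e+1)(\lambda_e-1)^2 .
\end{equation}
On the open orthant, the right-hand side of~\eqref{NU} is measurable in $t$, locally bounded, and locally Lipschitz in $x$. Carath\'eodory's theorem provides a unique maximal solution. Let $L_0=L(x(0))$. By~\eqref{descent} and~\eqref{log},
\[ E+c^Tx\le2L_0\qquad\text{and}\qquad x_e(t)\ge x_e(0)\exp\Big(-\int_0^ta_e\Big). \]
On bounded time intervals the solution therefore stays in a compact subset of the open orthant, so it exists for all $t\ge0$.

\subsection{Bounded Potentials}

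\begin{lemma}\label{bounded}
The functions $x(t)$ and $p(t)$ are bounded and Lipschitz on $[0,\infty)$. Consequently, so are $\lambda_e$, $E$, and $G$.
\end{lemma}
\begin{proof}
We have seen that $x$ is bounded. From $E\le2L_0$ we get $\abs{q_e}\le\sqrt{2L_0x_e/c_e}$. Among the distances from $b$ to the spans of sets of columns of $A$, the empty set included, let $d_0$ be the least nonzero one. Choose $\nu>0$ with $\sum_e\norm{A_e}\sqrt{2L_0\nu/c_e}<d_0$. For each set $S$ of columns whose span contains $b$, fix a solution $f^S$ of $Af=b$ supported in $S$.

Given $t$, let $S=\{e:x_e(t)\ge\nu\}$. Then $\norm{b-\sum_{e\in S}q_eA_e}<d_0$, so the span of $S$ contains $b$, and
\[ p=(AR^{-1}A^T)^{-1}AR^{-1}\,(Rf^S). \]
The entries of $Rf^S$ have absolute value at most $c_e\abs{f^S_e}/\nu$, and there are finitely many $S$. By (F1), $p$ is bounded. Hence so are $\lambda_e$ and $\dot x_e$.

Differentiating $AR^{-1}A^Tp=b$ yields
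\[ \dot p=-(AR^{-1}A^T)^{-1}AR^{-1}\sigma,\qquad \sigma_e=a_e(\lambda_e-1)A_e^Tp . \]
Since $\sigma$ is bounded, (F1) bounds $\dot p$ as well.
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{converge}
Theorem~\ref{main}(a) holds, and $E(t)\to c^T\bar x$.
\end{lemma}
\begin{proof}
Let $L_\infty=\lim_t L(x(t))$. If this value is reached at a finite time, then $x$ is constant from that time on by~\eqref{descent}. Otherwise put $y_e=\sqrt{x_e}$ and $F(y)=L(y_1^2,\dots,y_m^2)-L_\infty$. The function $F$ is rational, and $y(t)$ stays in the bounded open semialgebraic set $U=\{y>0: 0<F(y)<L_0+1\}$. We have $\partial F/\partial y_e=c_ey_e(1-\lambda_e^2)$, and therefore
\[ \dot y_e=\tfrac12a_ey_e(\lambda_e-1)=-\omega_e\frac{\partial F}{\partial y_e},\qquad \omega_e=\frac{a_e}{2c_e(1+\lambda_e)} . \]
By Lemma~\ref{bounded}, all $\omega_e(t)$ lie in an interval $[\omega_-,\omega_+]\subset(0,\infty)$. Since $F(y(t))\to0$, (F2) gives for large $t$
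\[ -\frac{d}{dt}\Psi(F(y))\ge\omega_-\Psi'(F)\norm{\nabla F}^2\ge\omega_-\norm{\nabla F}\ge\frac{\omega_-}{\omega_+}\norm{\dot y}. \]
As $\Psi>0$, the curve $y$ has finite length, and then so has $x$. In both cases, $x(t)$ converges to some $\bar x$.

By~\eqref{descent}, $\frac{d}{dt}L\le-\epsilon G/2$. Thus $G\ge0$ is integrable and Lipschitz, and so it tends to zero. Since $(\abs{q_e}-x_e)^2\le x_eG/c_e$, we get $\abs{q_e}\to\bar x_e$. If $\bar x_e>0$, the continuous function $q_e$ eventually has a constant sign. Hence $q$ converges to some $\bar f$ with $A\bar f=b$ and $\abs{\bar f}=\bar x$. Any accumulation point $\bar p$ of $p(t)$ satisfies $\bar f_e=\bar x_eA_e^T\bar p/c_e$. This is the Lagrange condition for $\bar f$ to be the minimum energy solution supported in $\supp(\bar x)$, so $\bar x$ is a fixed point. Finally, $L\to c^T\bar x$ by~\eqref{gap}, and $E=2L-c^Tx\to c^T\bar x$.
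\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{criterion}(a)]
Suppose that $\delta=c^T\bar x-\opt>0$. Let $k=\abs{\supp(f^*)}$ and
\[ s_e=f_e^*A_e^Tp-c_ex_e^*-\frac{E-\opt}{k}\qquad\text{for } e\in\supp(f^*). \]
These functions are bounded and Lipschitz by Lemma~\ref{bounded}, and they sum to zero by~\eqref{dual}. By~\eqref{log},
\[ a_es_e\le c_ex_e^*\,\frac{d}{dt}\ln x_e-a_e\,\frac{E-\opt}k . \]
Here $\ln x_e$ is bounded above and $E-\opt\to\delta$. Hence $\limsup_T\frac1T\int_0^Ta_es_e\,dt\le-\epsilon\delta/k$, and the set of schedules is vulnerable.
\end{proof}

The next lemma contains the threshold. Its proof integrates against $dt/t$ and compares $1/(t\,a(t))$ with its nonincreasing rearrangement.

\begin{lemma}\label{safe}
A set of schedules is not vulnerable if each of its members $a$ satisfies $\liminf_{t\to\infty}a(\mu t)/a(t)\ge1/\mu$ for all $\mu>1$.
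\end{lemma}
\begin{proof}
Suppose that~\eqref{vuln} holds, and let $[\epsilon,C]\subset(0,\infty)$ contain the values of $a_1,\dots,a_k$. There are $\delta,t_0>0$ such that
\[ u_i(t):=-\int_0^ta_is_i-\delta t\ \ge\ 0\qquad\text{for all } t\ge t_0\text{ and all } i . \]
Let $B$ be a common Lipschitz constant of the $u_i$. Since the $s_i$ sum to zero, $\sum_i\dot u_i/a_i\le-k\delta/C$. Fix $Q>1$. For $T\ge t_0$ and $\tau\in[1,Q]$ put
\[ U_i(\tau)=\frac{u_i(T\tau)}T,\qquad P_i(\tau)=\frac1{\tau\,a_i(T\tau)} . \]
Then $U_i\ge0$, $U_i(1)\le B$, $\abs{U_i'}\le B$, $0<P_i\le1/\epsilon$, and
\begin{equation}\label{upper}
 \sum_i\int_1^QP_iU_i'\,d\tau\le-\frac{k\delta}C\ln Q .
\end{equation}

We now bound each integral from below, omitting the index $i$. For $0<h<1/\epsilon$, let $J_h=\{\tau\in[1,Q]:P(\tau)>h\}$, and let $I_h$ be the interval with left endpoint $1$ and the same measure as $J_h$. The sets $I_h\setminus J_h$ and $J_h\setminus I_h$ have a common measure $d_h$. Since $\int_{I_h}U'\ge-U(1)\ge-B$,
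\begin{equation}\label{lower}
 \int_1^QPU'\,d\tau=\int_0^{1/\epsilon}\!\!\int_{J_h}U'\,d\tau\,dh\ge-\frac B\epsilon-2B\int_0^{1/\epsilon}d_h\,dh .
\end{equation}
If $\tau\in I_h\setminus J_h$ and $\tau'\in J_h\setminus I_h$, then $\tau<\tau'$ and $P(\tau)\le h<P(\tau')$. By Fubini's theorem,
\[ \int_0^{1/\epsilon}d_h^2\,dh\le\iint_{1\le\tau<\tau'\le Q}\max\{P(\tau')-P(\tau),0\}\,d\tau\,d\tau' . \]
For fixed $\tau<\tau'$, the hypothesis with $\mu=\tau'/\tau$ says that $\limsup_{T\to\infty}P(\tau')/P(\tau)\le1$. So the right-hand side tends to zero as $T\to\infty$, by dominated convergence. By the Cauchy--Schwarz inequality, the last integral in~\eqref{lower} also tends to zero. Comparing with~\eqref{upper}, we obtain $(\delta/C)\ln Q\le B/\epsilon$. This is false for large $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)--(d)]
(b) Since $x(t)\to\bar x$, admissibility gives $a_e(x(t),t)/a_e(\bar x,t)\to1$. By~\eqref{slow} at $x=\bar x$, Lemma~\ref{safe} applies to the schedules $a_e(x(t),t)$ with $e\in\supp(f^*)$. Now use Theorem~\ref{criterion}(a).

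(c) The hypothesis forces the columns in $\supp(\bar f)$ to span $\R^n$. For these columns, $A_e^Tp=c_eq_e/x_e$ converges. Hence $p$ converges, and so does every $\lambda_e$. No $\lambda_e$ has a limit above $1$, since $x_e$ would then be unbounded by~\eqref{log}. Passing to the limit in~\eqref{dual} gives $c^T\bar x\le\opt$.

(d) By~\eqref{log}, $\epsilon\lambda_e-C\le\frac{d}{dt}\ln x_e$. As $x_e$ is bounded, $\limsup_T\frac1T\int_0^T\lambda_e\,dt\le C/\epsilon$. Averaging~\eqref{dual} over $[0,T]$ and using $E\to c^T\bar x$ gives the claim.
\end{proof}

\section{Traps}\label{traps}

\subsection{The Network}\label{network}

All our traps come from one construction. Its input consists of schedules $a_1,\dots,a_k$, numbers $\rho>\rho'>1$, and smooth functions $s_1,\dots,s_k$ with $s_i$, $\dot s_i$, and $\ddot s_i$ bounded, such that
\begin{equation}\label{input}
 s_i\ge-1,\qquad\sum_is_i\equiv0,\qquad
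 \limsup_{T\to\infty}\frac1T\int_0^Ta_i\big(\rho(1+s_i)-1\big)\,dt<0\quad\text{for all } i.
\end{equation}
Again $k\ge2$. Choose $r\in(0,1/2)$ and $H\ge0$ with
\begin{equation}\label{decay}
 \int_0^ta_i\big(\rho(1+s_i)-1\big)\le H-2rt\qquad\text{for all } t\ge0\text{ and all } i .
\end{equation}
Let $N$ be a large integer, let $K$ be any positive multiple of $k$, and put $\Lambda=2N+K$. We read the indices of $a_i$ and $s_i$ modulo $k$ and define
\[ S_i=s_1+\dots+s_i,\qquad\pi_i(t)=N+i+S_i(t)\qquad(0\le i\le K). \]
The function $S_i$ depends only on $i$ modulo $k$, and $S_0=S_K=0$.

The nodes are a source $v$, a sink $v'$, and $w_0,\dots,w_K$. We intend them to have the potentials $0$, $\Lambda$, and $\pi_0,\dots,\pi_K$. There are three kinds of edges.
\begin{itemize}
\item The \emph{trunk} is the path with edges $vw_0$, $w_0w_K$, $w_Kv'$ of lengths $N$, $K$, $N$. Each has the schedule $a_1$.
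\item The \emph{shortcut edges} are $w_{i-1}w_i$ for $1\le i\le K$. The $i$-th has a length in $(1/\rho,1/\rho')$ and the schedule $a_i$.
\item The \emph{guides} are $vw_i$ and $w_iv'$ for $0<i<K$. For $g=vw_i$ put $\ell_g=N+i$ and $d_g=\pi_i$. For $g=w_iv'$ put $\ell_g=N+K-i$ and $d_g=\Lambda-\pi_i$. Thus $d_g(t)=\ell_g\pm S_i(t)$ is the intended potential drop on $g$. The length and the schedule of $g$ are
\begin{equation}\label{guide}
 c_g\in\Big(\frac{\ell_g}{1-r},\frac{\ell_g}{1-r}+1\Big),\qquad
 a_g=\frac{r+\dot d_g/d_g}{1-d_g/c_g}.
\end{equation}
\end{itemize}
The graph has $K+3$ nodes and $3K+1$ edges.

Since $\ell_g\ge N$, the numerator and the denominator of $a_g$ are both $r+O(1/N)$. Their derivatives are $\ddot d_g/d_g-(\dot d_g/d_g)^2$ and $-\dot d_g/c_g$. Hence there are $N_0$ and $B$, depending only on the input and on $r$, such that for all $N\ge N_0$ and all $K$,
\begin{equation}\label{guidebounds}
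 \frac{\ell_g}2\le d_g\le\frac{3\ell_g}2,\qquad
 \abs{a_g-1}\le\frac BN\le\frac12,\qquad
 \abs{\dot a_g(t)}\le\frac BN\sum_{i=1}^k\big(\abs{\dot s_i(t)}+\abs{\ddot s_i(t)}\big).
\end{equation}
The schedules $a_g$ are smooth, and they have period one if the $s_i$ do.

Every edge outside the path $v,w_0,w_1,\dots,w_K,v'$ is longer than the part of this path between its endpoints. So this is the unique shortest path, and its length is less than $2N+K/\rho'$.

Two different source--sink paths differ in an edge outside the trunk, because their symmetric difference contains a cycle. Ties between path lengths therefore occur only on finitely many hyperplanes in the open box of permitted lengths. We choose rational lengths outside these hyperplanes. Once the schedules are fixed, multiplying all lengths by a common denominator changes neither $q$ nor the dynamics. We analyze the unscaled lengths.

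\subsection{Convergence to the Trunk}

The plan is to keep the guides much thinner than the trunk, and the shortcut edges much thinner than the guides. The guides then dictate the potentials of $w_1,\dots,w_{K-1}$. They decay at a rate close to $r$, and by~\eqref{decay} the shortcut edges decay faster.

\begin{lemma}\label{trap}
For $N\ge N_0$, the network, with its lengths scaled to integers, is a trap of ratio at least $(2N+K)/(2N+K/\rho')$.
\end{lemma}
\begin{proof}
For a guide $g$ put $z_g=e^{rt}x_gd_g/c_g$. For $0<i<K$ put $\xi_i=\ln(z_{g'}/z_g)$, where $g=vw_i$ and $g'=w_iv'$. Let $\theta\in(0,1/2)$ be small. Constants hidden in $O(\cdot)$ may depend on the network and its schedules, but not on $\theta$, $t$, or $x(0)$. Consider the conditions
\begin{equation}\label{inv}
 \abs{x_e-1}<\theta^2,\qquad x_g<\theta^3,\qquad x_h<\theta^2x_g,\qquad\abs{\xi_i}<\theta
\end{equation}
for all trunk edges $e$, guides $g$, shortcut edges $h$, and $0<i<K$. We start at any $x(0)>0$ for which, at time zero,
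\begin{equation}\label{start}
 \abs{x_e-1}<\theta^2/2,\qquad x_g<\theta^3/6,\qquad x_h<e^{-H}\theta^2x_g/6,\qquad\abs{\xi_i}<\theta/2 .
\end{equation}
These starting points form an open set. It is nonempty: take $x_e=1$, then $x_g=\zeta c_g/d_g(0)$ with a small $\zeta>0$, and finally small $x_h$. Let $[0,T)$ be the maximal interval on which~\eqref{inv} holds. We first compute the potentials on this interval and then show $T=\infty$.

\emph{The potentials.} We have $p_v=0$ and $p_{v'}=E$. The potential of any other node is the mean of its neighbors' potentials, weighted by the conductances (capacity over length). In particular, all potentials lie in $[0,E]$. Routing the unit flow along the trunk shows $E\le2\Lambda$. Hence each edge outside the trunk carries flow $O(\theta^3)$. By flow conservation, each trunk edge carries $1+O(\theta^3)$ in the direction of the sink. Its potential drop is thus $c_e+O(\theta^2)$, and so
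\[ p_{w_0}=\pi_0+O(\theta^2),\qquad p_{w_K}=\pi_K+O(\theta^2),\qquad p_{v'}=\Lambda+O(\theta^2). \]
Let $0<i<K$, $g=vw_i$, and $g'=w_iv'$. The shortcut edges at $w_i$ have a fraction $O(\theta^2)$ of the total conductance at $w_i$. The conductances of $g'$ and $g$ have the ratio $e^{\xi_i}d_g/d_{g'}$. Using $d_g=\pi_i$ and $d_g+d_{g'}=\Lambda$, we find
\begin{equation}\label{potential}
 p_{w_i}-\pi_i=\Lambda\,\frac{e^{\xi_i}d_g}{d_{g'}+e^{\xi_i}d_g}-d_g+O(\theta^2)
 =\frac{d_gd_{g'}\,(e^{\xi_i}-1)}{d_{g'}+e^{\xi_i}d_g}+O(\theta^2).
\end{equation}
In particular, every potential is within $O(\theta)$ of its intended value.

\emph{The trunk.} A trunk edge obeys $\dot x_e=a_1(1+O(\theta^3)-x_e)$. For small $\theta$, the quantity $\abs{x_e-1}$ decreases whenever it is at least $\theta^2/2$. So it never exceeds $\theta^2/2$.

\emph{The guides.} Let $\Delta_g\ge0$ be the actual potential drop on a guide $g$. By~\eqref{log} and~\eqref{guide},
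\begin{equation}\label{z}
 \frac d{dt}\ln z_g=r+\frac{\dot d_g}{d_g}+a_g\Big(\frac{\Delta_g}{c_g}-1\Big)=\frac{a_g}{c_g}(\Delta_g-d_g)=O(\theta).
\end{equation}
For small $\theta$, this is at most $r/2$ in absolute value. Since $1/3\le d_g(0)/d_g(t)\le3$ by~\eqref{guidebounds},
\begin{equation}\label{guidedecay}
 \tfrac13\,e^{-3rt/2}\,x_g(0)\le x_g(t)\le3\,e^{-rt/2}\,x_g(0).
\end{equation}
Thus $x_g\le\theta^3/2$.

\emph{The shortcut edges.} The intended drop on $h=w_{i-1}w_i$ is $1+s_i\ge0$, and $c_h>1/\rho$. Hence $\lambda_h\le\rho(1+s_i)+O(\theta)$. For small $\theta$, \eqref{log} and~\eqref{decay} give
\begin{equation}\label{shortdecay}
 x_h(t)\le e^{H-3rt/2}\,x_h(0).
\end{equation}
Together with~\eqref{start} and~\eqref{guidedecay}, this yields $x_h\le\theta^2x_g/2$ for every guide $g$.

\emph{The balance of the guides.} For $g=vw_i$ and $g'=w_iv'$ we have $\Delta_g-d_g=p_{w_i}-\pi_i$ and $\Delta_{g'}-d_{g'}=-(p_{w_i}-\pi_i)+O(\theta^2)$. By~\eqref{z} and~\eqref{potential},
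\[ \dot\xi_i=-\Big(\frac{a_g}{c_g}+\frac{a_{g'}}{c_{g'}}\Big)(p_{w_i}-\pi_i)+O(\theta^2)=-\alpha_i(t)\,\xi_i+O(\theta^2). \]
By~\eqref{guidebounds} and $\abs{\xi_i}<1/2$, the coefficient $\alpha_i(t)$ has a positive lower bound independent of $\theta$, $t$, and $x(0)$. For small $\theta$, the quantity $\abs{\xi_i}$ therefore decreases whenever it is at least $\theta/2$. So it never exceeds $\theta/2$.

All four inequalities in~\eqref{inv} thus hold on $[0,T)$ with a factor of two to spare. By continuity, $T=\infty$. By~\eqref{guidedecay} and~\eqref{shortdecay}, all capacities outside the trunk tend to zero. The flow $\bar f$ of Theorem~\ref{main}(a) is then supported on the trunk, so $\bar x$ is the incidence vector of the trunk. The trunk has length $2N+K$, which gives the ratio.
\end{proof}

\subsection{The Proofs of Theorems~\ref{criterion}(b) and~\ref{sharp}}

We begin with an observation. Suppose that~\eqref{vuln} holds for smooth functions $s_i$ that are bounded together with their first two derivatives. After multiplying them by a common positive constant, we have $\abs{s_i}\le1$. The identity
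\[ a_i\big(\rho(1+s_i)-1\big)=a_is_i+(\rho-1)\,a_i(1+s_i) \]
then shows that~\eqref{input} holds for some $\rho>1$. So Lemma~\ref{trap} applies with any $\rho'\in(1,\rho)$.

\begin{proof}[Proof of Theorem~\ref{criterion}(b)]
Take $a_i$ and $s_i$ as in~\eqref{vuln}. Replace $s_i(t)$ by $\int s_i(t+\tau)\varphi(\tau)\,d\tau$, where $\varphi$ is a smooth probability density supported in $[0,\omega]$. The new functions have bounded derivatives of all orders and sum to zero. They differ from the old ones by $O(\omega)$, uniformly in $t$, so~\eqref{vuln} persists for small $\omega$. The observation gives a trap. Its only schedules outside $\mathcal A$ are those of the guides, which are not on the shortest path. By~\eqref{guidebounds}, they have the required properties for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
(a) Let $\psi(\tau)=\tanh(M\sin(2\pi\tau/\omega))$. This function has period $\omega$ and mean zero, and $\abs\psi<1$. Denote the mean of $\psi^2$ by $1/\beta$. It does not depend on $\omega$ and tends to $1$ as $M\to\infty$. Fix $M$ with $\beta\le\gamma$; this is where $\gamma>1$ is used. The functions
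\[ \phi(\tau)=\beta\int_0^\tau\psi,\qquad V(\tau)=\exp\int_0^\tau(\beta\psi^2-1),\qquad V_\pm=(1\pm\psi)V \]
are smooth and periodic, $V_\pm>0$, and $\abs\phi\le\beta\omega$. With $\tau=\ln(1+t)$, define
\[ a_\pm(t)=e^{\mp\phi(\tau)},\qquad s_\pm(t)=-V_\pm'(\tau)-\big(1\mp\beta\psi(\tau)\big)V_\pm(\tau). \]
Then $\abs{\dot a_\pm}\le\gamma a_\pm/(1+t)$, and $\abs{a_\pm-1}\le\eta$ if $\omega$ is small. Moreover,
\[ s_++s_-=-2V'-2V+2\beta\psi^2V=0
 \qquad\text{and}\qquad
 a_\pm s_\pm=-\frac d{dt}\big[(1+t)\,a_\pm V_\pm\big]. \]
Since $a_\pm V_\pm$ is bounded away from zero, \eqref{vuln} holds with $k=2$. The $s_\pm$ are smooth periodic functions of $\tau$, so they are bounded and $\abs{\dot s_\pm}+\abs{\ddot s_\pm}=O(1/(1+t))$.

The observation with $K=2$ gives a trap with five nodes and seven edges. By~\eqref{guidebounds}, its guides also satisfy $\abs{a_g-1}\le\eta$ and $\abs{\dot a_g}\le\gamma a_g/(1+t)$ when $N$ is large. Integrating the bound on the derivative gives $a_e(\mu t)/a_e(t)\ge\mu^{-\gamma}$ for all $e$, $t\ge0$, and $\mu>1$.

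(b) Let $\epsilon=\kappa^{-1/2}$, $C=\kappa^{1/2}$, and $\rho_0<\rho'<\rho<\kappa$. Choose $k$ with $\rho\epsilon<(1-3/k)C$. Divide the circle $\R/\mathbb Z$ into $k$ equal arcs, and convolve their indicator functions with a narrow smooth probability density. This gives smooth functions $\chi_1,\dots,\chi_k\ge0$ with sum $1$, where $\chi_i$ has mean $1/k$ and is supported in an arc of length $2/k$. Let $a_i:\R/\mathbb Z\to[\epsilon,C]$ be smooth, equal to $\epsilon$ on that arc, and equal to $C$ outside an arc of length $3/k$. Put $s_i=k\chi_i-1$. Then
\[ \int_0^1a_i\big(\rho(1+s_i)-1\big)\,dt=\rho\epsilon-\int_0^1a_i\,dt\le\rho\epsilon-(1-3/k)C<0, \]
so~\eqref{input} holds. By~\eqref{guidebounds}, we can fix $N\ge N_0$ such that the guides have values in $[\epsilon,C]$ for every $K$. As $K\to\infty$, the bound of Lemma~\ref{trap} tends to $\rho'>\rho_0$.

(c) If $a_i=\alpha_ia$ with constants $\alpha_i>0$, then $\sum_is_i\equiv0$ implies $\sum_i\alpha_i^{-1}\int_0^Ta_is_i\,dt=0$ for all $T$. This rules out~\eqref{vuln}. Conversely, let $a_1$ and $a_2$ be non-proportional. The linear map $s\mapsto(\int_0^1a_1s,\int_0^1a_2s)$ from real trigonometric polynomials of period one to $\R^2$ is onto. Otherwise, all Fourier coefficients of a nontrivial combination of $a_1$ and $a_2$ would vanish. Take a preimage $s$ of $(-1,1)$. Then~\eqref{vuln} holds with $s_1=s$ and $s_2=-s$.
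\end{proof}

The periodic traps also explain why admissible reactivities are required to be continuous in $x$ up to the boundary of the orthant. Attach a pendant edge with reactivity one and initial capacity one. It carries no flow, so its capacity is $x_0(t)=e^{-t}$. Substituting $-\ln x_0$ for $t$ in the schedules gives time-independent reactivities with values in $[\epsilon,C]$. They are smooth on the open orthant and still lead to a non-optimal limit.

\section{Vanishing and Unbounded Reactivities}\label{rates}

\begin{proof}[Proof of Theorem~\ref{rate}]
The reactivities are measurable and bounded on bounded intervals. The argument of Subsection~\ref{existence} therefore gives a unique global solution, which is bounded and along which $L$ is nonincreasing. Let
\[ D_e=x_e-x_e^*+x_e^*\ln(x_e^*/x_e)\ge0 . \]
By~\eqref{log}, $\dot D_e=a_e(x_e-x_e^*)(\lambda_e-1)$. Using~\eqref{gap} and~\eqref{dual}, we obtain
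\[ \sum_e\frac{c_e}{a_e}\dot D_e=c^T\abs q-c^Tx-\sum_ec_ex_e^*\lambda_e+\opt\le L-c^Tx-E+\opt=\opt-L . \]
The weight $P_e(t)=(1+t)^{-\gamma}/a_e(t)$ is positive and nonincreasing. By the second mean value theorem, there is $T_e\in[0,T]$ with
\[ \int_0^TP_e\dot D_e\,dt=P_e(0)\big(D_e(T_e)-D_e(0)\big)\ge-\frac{D_e(0)}{a_e(0)} . \]
Consequently,
\[ \big(L(x(T))-\opt\big)\int_0^T\frac{dt}{(1+t)^{\gamma}}\le\int_0^T\frac{L-\opt}{(1+t)^{\gamma}}\,dt\le\sum_e\frac{c_eD_e(0)}{a_e(0)} . \]
By~\eqref{gap}, this is the claimed inequality. For $\gamma\le1$, the integral on the left diverges as $T\to\infty$. Hence $c^T\abs q\to\opt$ and $G\to0$. Since $q$ is feasible and $q$ and $x$ are bounded, the last assertion follows.
\end{proof}

\section{Open Problems}\label{open}

The guides in Theorem~\ref{criterion}(b) have nearly constant schedules, but these need not belong to $\mathcal A$. Does every vulnerable set admit a trap in which \emph{all} schedules come from $\mathcal A$?

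Our traps rely on correlated fluctuations of different reactivities. Is the limit almost surely optimal if the reactivities are independent stationary Markov processes with values in $[\epsilon,C]$?

The graphs in Theorem~\ref{sharp}(b) grow as the ratio approaches $C/\epsilon$. What is the largest ratio of a trap with $m$ edges and a given value of $C/\epsilon$?

\end{document}
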